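\documentclass[oneside,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,mathtools,times}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\ip}{\langle}{\rangle}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bl}{\mathbf{l}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{Statistical Depth for Sparse Functional Data: Minimax Rates for $h$-Depth and Kernel Mean Embeddings}
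\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Gauss $h$-depth of a random function determines its entire distribution. We show that, from sparse noisy data, it can be estimated at the same rate as the mean function. Suppose that $n$ curves from a H\"older ball of order $\alpha$ are observed at uniform random times, with centred errors of unknown, possibly curve-dependent, law and bounded fourth moments. If the number of observations per curve is Poisson with any fixed mean, the minimax rate for the depth, uniformly over $L^2([0,1])$, is exactly $n^{-\alpha/(2\alpha+1)}$. With $m$ observations per curve it is the rate for the mean plus a term of size $(m!)^{-1/2}e^{O(m)}$. For sub-Gaussian H\"older curves and sub-Gaussian errors, the Poisson rate is attained in maximum mean discrepancy up to a factor $n^{\varepsilon}$. Finally, for Gaussian kernels with a trace class operator and observations with bounded conditional second moments, we find the exact Poisson intensity above which the kernel mean embedding is root-$n$ estimable. This last result needs no smoothness.
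\end{abstract}

\section{Introduction: Depth for Sparsely Observed Functions}

Statistical depth orders the points of a sample space by their centrality with respect to a probability measure. In functional data analysis (FDA) a standard choice is the $h$-depth \cite{CFF06}. Throughout, $\calX=L^2([0,1])$ has norm $\norm{\cdot}$ and $P$ is a Borel probability measure on $\calX$.

\begin{definition}\label{def:depth}
Let $\kappa\colon[0,\infty)\to[0,\infty)$ be continuous and non-increasing, with $\kappa(0)>0$ and limit zero at infinity. The \emph{$h$-depth} of $x\in\calX$ is
\[ D_\kappa(x;P)=\bbE_{X\sim P}\,\kappa(\norm{x-X}). \]
The \emph{Gauss $h$-depth} uses $\kappa(t)=e^{-t^2/(2h^2)}$, with an arbitrary fixed bandwidth $h>0$.
\end{definition}

Wynne and Nagy \cite{WN21} observed that if $k(x,y)=\kappa(\norm{x-y})$ is positive definite, then $D_\kappa(\cdot;P)$ is the kernel mean embedding (KME) $\Phi_kP=\bbE\,k(\cdot,X)$ in the reproducing kernel Hilbert space $(\calH_k,\norm{\cdot}_k)$. Two consequences are that the Gauss $h$-depth characterises $P$, and that $n$ complete curves estimate it at rate $n^{-1/2}$ uniformly over $\calX$.

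In longitudinal studies, however, each curve is measured only a few times, and with error \cite{YMW05}. For such data \cite[Theorem 8]{WN21} gives consistency provided that the empirical measure of reconstructed curves converges weakly to $P$, and leaves this condition to be checked. Earlier consistency results for depth \cite{NGH16,NF19} let the number of observations per curve grow. The theory of the maximum mean discrepancy (MMD) test \cite{WD22} likewise assumes increasingly accurate reconstructions. For sparse designs the minimax theory of the mean is well understood \cite{CY11,PS26}, but the full distribution appears much harder to reach. Zhu and Wang \cite{ZW23} explain the difficulty, and test only the pointwise marginal distributions.

This paper shows that the full distribution can be reached, and often at no cost in the rate. Let the curves have smoothness $\alpha>0$ and put
\[ \gamma=\frac{\alpha}{2\alpha+1}. \]
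With $m$ random observation times per curve, the mean function has rate $n^{-1/2}+(nm)^{-\gamma}$ \cite{CY11}. We prove the following, for uniformly distributed times and centred errors whose unknown law may depend on the curve.
\begin{enumerate}[label=(\roman*)]
\item Let the curves lie in a H\"older ball and the errors have bounded fourth moments. If the number of observations per curve is Poisson, with any fixed mean, then the Gauss $h$-depth has uniform minimax rate exactly $n^{-\gamma}$. If that number is $m$, the rate is $n^{-1/2}+(nm)^{-\gamma}+(m!)^{-1/2}e^{O(m)}$. Under Poisson sampling we also find the best polynomial exponent for every $\kappa$.
\item Under Poisson sampling, every exponent below $\gamma$ is attained in the Gaussian MMD for sub-Gaussian H\"older curves with sub-Gaussian errors. This includes all Gaussian processes with $\alpha$-H\"older paths.
\item Consider the kernel $e^{-\ip{\Gamma(x-y),x-y}/2}$ with $\Gamma$ of trace class, and observations with conditional second moments at most $S^2$. Under Poisson sampling with mean $\lambda$, the minimax mean squared error for the KME is $O(1/n)$ if and only if $\lambda>2S^2\norm{\Gamma}_{\mathrm{op}}$.
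\end{enumerate}

The mechanism is as follows. A curve seen $d$ times carries unbiased information on polynomials of degree $d$ in that curve. Under Poisson sampling such curves have frequency about $1/d!$. The degree $d$ part of the Gauss $h$-depth has size about $1/\sqrt{d!}$, which is small enough to make up for their rarity. The main technical step is that moments of every order can be estimated at the rate of the mean, with no logarithmic loss and with constants only exponential in the order.

Several of our tools are borrowed. Polynomial approximation paired with moment matching is a standard method for estimating functionals \cite{LNS99,CL11}. Its use for binomial mixtures in \cite{TKV17} is a scalar relative of our problem. The truncation of tensor expansions is a variant of the hyperbolic cross \cite{Smo63}, and telescoping over subsamples of decreasing size is the idea of multilevel Monte Carlo \cite{Gil08}. Expansion around a pilot estimate is used in \cite{Nem00}. The product in Section~\ref{sec:testing} is a form of the Poisson estimator \cite{BPRF06}; see also \cite{GT56}.

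Section~\ref{sec:model} describes the model and Section~\ref{sec:moments} treats moments. Statements (i), (ii) and (iii) are proved in Sections~\ref{sec:depth}, \ref{sec:KME} and \ref{sec:testing}, respectively. Section~\ref{sec:conclusion} concludes.

\section{Sparse Functional Data}\label{sec:model}

\subsection{The Observation Model}

We observe $n$ independent \emph{records}, each generated as follows. Draw $X\sim P$ and, independently, a number $N\in\bbN_0$. Given these, draw i.i.d.\ pairs $(T_j,Y_j)$, $j\le N$, from a law that depends only on $X$ and satisfies
\begin{equation}\label{eq:model}
T_j\sim\mathrm{Unif}[0,1],\qquad \bbE[Y_j\mid X,T_j]=X(T_j).
\end{equation}
The record consists of the pairs. The law of $N$ is known, and we write $p_d=\bbP(N\ge d)$. The law of the errors is unknown. Thus \eqref{eq:model} covers noiseless data, additive noise, heteroscedastic noise and binary responses. We write $\bbE_X$ for expectation given $X$.

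Put $r=\lceil\alpha\rceil$. The H\"older norm $\norm{f}_{C^\alpha}$ is the largest of the numbers $\norm{f^{(j)}}_\infty$, $j<r$, and the H\"older constant of order $\alpha-r+1$ of $f^{(r-1)}$.

\begin{definition}
Fix $B\ge4$ and $S\ge2B$. The class $\calM$ consists of all models \eqref{eq:model} in which, almost surely,
\[ \norm{X}\le1,\qquad \norm{X}_{C^\alpha}\le B,\qquad \bbE[Y_j^4\mid X,T_j]\le S^4. \]
The \emph{minimax risk} of the $h$-depth is
\[ \calR_n=\inf_{\widehat D}\,\sup_{\calM}\,\bbE\sup_{x\in\calX}\bigl|\widehat D(x)-D_\kappa(x;P)\bigr|, \]
with outer expectation used if needed.
\end{definition}

The bound $\norm{X}\le1$ fixes the scale, which can be absorbed in $\kappa$. The letters $c,C$ denote positive constants that may change from line to line. They never depend on sample sizes, degrees or resolution levels.

\smallskip\noindent\textbf{Multiresolution.} Let $\Pi_l$ be the orthogonal projection onto the functions that are polynomials of degree less than $r$ on each dyadic interval of length $2^{-l}$. Set $\Delta_0=\Pi_0$ and $\Delta_l=\Pi_l-\Pi_{l-1}$. These are mutually orthogonal projections summing to the identity, with integral kernels $\Delta_l(s,t)$. Taylor's theorem and a basis of rescaled Legendre polynomials give
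\begin{equation}\label{eq:mra}
\norm{\Delta_lf}\le C2^{-\alpha l}\norm{f}_{C^\alpha},\qquad \norm{\Delta_l(t,\cdot)}^2=\Delta_l(t,t)\le C2^l.
\end{equation}

\subsection{Approximation Numbers of a Depth}

Although $\calX$ is infinite-dimensional, the effect of $\kappa$ is governed by an approximation problem in the plane.

\begin{definition}
For $d\ge0$ let
\[ \calE_d=\sup_{z\in\bbR^2}\ \inf_{\deg g\le d}\ \sup_{w\in\bbR^2,\,|w|\le1}\bigl|\kappa(|z-w|)-g(w)\bigr|, \]
where $g$ ranges over polynomials in two variables.
\end{definition}

The sequence $\calE_d$ is non-increasing. It is positive because $\kappa(|\cdot|)$ is not a polynomial.

\begin{lemma}\label{lem:gauss}
For the Gauss $h$-depth, $c^d/\sqrt{d!}\le\calE_d\le C^d/\sqrt{d!}$ for all $d\ge1$.
\end{lemma}
\begin{proof}
We have $\kappa(|z-w|)=\bbE\cos(\ip{G,z-w}/h)$ with $G$ standard normal in $\bbR^2$. Expanding in $w$ and using $\bbE|G_1|^j\le\sqrt{j!}$ gives $\calE_d\le h^{-d-1}/\sqrt{(d+1)!}$.

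For the lower bound take the even $j\in\{d+1,d+2\}$. The signed measure
\[ \sigma=2^{-j}\sum_{i=0}^j(-1)^i\binom ji\delta_{(-1+2i/j,\,0)} \]
has total variation one and annihilates polynomials of degree at most $d$. Hence
\[ \calE_d\ge\Bigl|\int\kappa(|w|)\,d\sigma(w)\Bigr|=\bbE\sin^j\bigl(G_1/(hj)\bigr). \]
The event $\sqrt j\le G_1\le\sqrt j+1$ has probability at least $c^j$, and for large $j$ the sine is at least $c/\sqrt j$ on it. Small $d$ are covered by adjusting $c$.
\end{proof}

\section{Estimating Moments of All Orders}\label{sec:moments}

For integers $a,b\ge0$ and a unit vector $u\in\calX$ let
\[ M_{ab}(u)=\bbE\bigl[\ip{u,X}^a\norm{X}^{2b}\bigr]. \]
Estimating $M_{10}$ uniformly in $u$ is the same as estimating the mean in $\calX$. The next theorem attains the same rate for all $a$ and $b$. A bound in the Hilbert tensor norm would lose a power of the logarithm, so we use a Schatten norm adapted to each term of the expansion.

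\begin{theorem}\label{thm:moments}
Let $d=a+2b\ge1$ and $m\in\bbN$. Given $s\ge1$ records, each with at least $\max(d,m)$ observations, there is an estimator such that, for every model in $\calM$,
\[ \bbE\sup_{\norm{u}=1}\bigl|\widehat M_{ab}(u)-M_{ab}(u)\bigr|\le C^d\bigl(s^{-1/2}+(sm)^{-\gamma}\bigr). \]
Here $C$ depends only on $\alpha$, $B$ and $S$.
\end{theorem}
\begin{proof}
Replacing $m$ by $\min(m,\lceil s^{1/(2\alpha)}\rceil)$ changes the right side by a factor of at most two, so assume $m\le2s^{1/(2\alpha)}$. Put $q=\max(1,\lfloor m/d\rfloor)$ and $t=sq$. Then
\begin{equation}\label{eq:t}
t\ge sm/(2d),\qquad s^{-1/4}\le2t^{-\gamma/2}.
\end{equation}
From each record take $d$ disjoint groups of $q$ observations.

\emph{Step 1: single factors.} For one group let $W_l=q^{-1}\sum_jY_j\Delta_l(T_j,\cdot)$ and $\zeta_l=W_l-\Delta_lX$. Given $X$, this error is an average of $q$ i.i.d.\ centred elements. Such elements satisfy $\bbE\norm{\sum_{j\le q}Z_j}^4\le3q^2\bbE\norm{Z_1}^4$. With \eqref{eq:mra} we obtain
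\begin{equation}\label{eq:zeta}
\bbE_X\norm{\zeta_l}^4\le C4^l/q^2,\qquad \bbE_X\ip{\zeta_l,u}^2\le S^2\norm{u}^2/q.
\end{equation}
Define sequences $(F_{j,l})_{l\ge0}$ for $j=1,\dots,a+b$, using separate groups for different $j$. For $j\le a$ use one group and set $F_{j,l}=W_l\in\calX$. For $j>a$ use two groups and set $F_{j,2l}=\ip{W_l,W_l'}\in\bbR$ and $F_{j,2l+1}=0$. These sequences are independent given $X$.

Write $\mu_{j,l}=\bbE_XF_{j,l}$ and $\xi_{j,l}=F_{j,l}-\mu_{j,l}$. Then $\sum_l\mu_{j,l}$ equals $X$ for $j\le a$ and $\norm{X}^2$ for $j>a$. In both cases
\begin{equation}\label{eq:factors}
\norm{\mu_{j,l}}\le C2^{-\alpha l},\qquad \bbE_X\norm{\xi_{j,l}}^4\le\frac{C4^l}{q^2},\qquad \bbE_X\ip{\xi_{j,l},u}^2\le\frac{C2^{l/2}\norm{u}^2}{q},
\end{equation}
with $u$ in $\calX$ or $\bbR$ as appropriate. For $j>a$ this follows from \eqref{eq:zeta} and the identity $\xi_{j,2l}=\ip{\Delta_lX,\zeta_l+\zeta_l'}+\ip{\zeta_l,\zeta_l'}$.

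\emph{Step 2: products.} For $\bl\in\bbN_0^{a+b}$ let $F_\bl=\bigotimes_jF_{j,l_j}\in\calX^{\otimes a}$. A bar denotes the average over the $s$ records. For a tensor $F$ put $\norm{F}_*=\sup_{\norm{u}=1}|\ip{F,u^{\otimes a}}|$. With $|\bl|=\sum_jl_j$,
\begin{equation}\label{eq:bias}
M_{ab}(u)=\sum_\bl\ip{\bbE F_\bl,u^{\otimes a}},\qquad \norm{\bbE F_\bl}_*\le C^d2^{-\alpha|\bl|}.
\end{equation}
Expand $F_\bl=\sum_AF_\bl^A$ over $A\subseteq\{1,\dots,a+b\}$, where $F_\bl^A$ has factors $\xi_{j,l_j}$ for $j\in A$ and $\mu_{j,l_j}$ otherwise. The variance formula in a Hilbert space gives
\[ \bbE\norm{\bar F_\bl^\emptyset-\bbE F_\bl}_*\le C^d\sigma_{\bl,\emptyset},\qquad \sigma_{\bl,\emptyset}=s^{-1/2}2^{-\alpha|\bl|}. \]

Now let $A\ne\emptyset$, so that $F_\bl^A$ is centred. Put $|\bl|_A=\sum_{j\in A}l_j$ and $\bl_A^\circ=|\bl|_A-\max_{j\in A}l_j$. Split $A=A_1\cup A_2$ by adding each index in turn to the part with the smaller sum. The two sums differ by at most $\max_{j\in A}l_j$, so both are at least $\bl_A^\circ/2$.

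Write $F_\bl^A=U\otimes V$, where $U$ collects the factors in $A_1$ and $V$ all the others; an empty product is $1$. Regard this tensor as a rank one operator. Then $\norm{\cdot}_*$ is at most the operator norm, so $\norm{Z}_*^4\le\operatorname{tr}(ZZ^*ZZ^*)$ for $Z=\bar F_\bl^A$. Expand the trace over four record indices. Terms in which some index occurs only once have mean zero. With primes denoting an independent record,
\[ \bbE\norm{\bar F_\bl^A}_*^4\le s^{-3}\,\bbE\norm{U}^4\norm{V}^4+2s^{-2}\,\bbE\Bigl[\ip{U,U'}^2\norm{V}^2\norm{V'}^2+\norm{U}^2\norm{U'}^2\ip{V,V'}^2\Bigr]. \]
Given $X$ and $X'$, each expectation factorises over $j$. By \eqref{eq:factors},
\[ \bbE\bigl[\ip{\xi_{j,l},\xi_{j,l}'}^2\mid X,X'\bigr]\le C2^{-l/2}\,4^l/q^2. \]
Compared with the bound for $\bbE\norm{U}^4\norm{V}^4$, each term in the square brackets therefore gains a factor $2^{-\bl_A^\circ/4}$. Taking fourth roots and using \eqref{eq:t} gives $\bbE\norm{\bar F_\bl^A}_*\le C^d\sigma_{\bl,A}$, where
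\[ \sigma_{\bl,A}=2^{-\alpha|\bl|_{A^c}}\;t^{-1/2}\,2^{|\bl|_A/2}\bigl(2^{-\bl_A^\circ/16}+t^{-\gamma/2}\bigr). \]

\emph{Step 3: truncation.} Let $\widehat M_{ab}(u)$ be the sum of $\ip{\bar F_\bl,u^{\otimes a}}$ over the finitely many $\bl$ with $\sum_A\sigma_{\bl,A}\le2^{-\alpha|\bl|}$. By \eqref{eq:bias} and Step 2, its risk is at most
\[ C^d\sum_A\sum_\bl\min\bigl(2^{-\alpha|\bl|},\sigma_{\bl,A}\bigr). \]
The empty set contributes at most $C^ds^{-1/2}$. For $A\ne\emptyset$, summing over the coordinates outside $A$ costs a factor $C^d$ and leaves at most $\Sigma_1+\Sigma_2$, where
\begin{align*}
\Sigma_1&=\sum_{\bl\in\bbN_0^A}\min\bigl(2^{-\alpha|\bl|},\,t^{-1/2}2^{-\bl_A^\circ/16}2^{|\bl|/2}\bigr),\\
\Sigma_2&=\sum_{\bl\in\bbN_0^A}\min\bigl(2^{-\alpha|\bl|},\,t^{-(1+\gamma)/2}2^{|\bl|/2}\bigr).
\end{align*}
In $\Sigma_1$ fix the position of a largest coordinate and the values of all the others. This fixes $\bl_A^\circ$. Sum over the largest coordinate using $\sum_{L\in\mathbb Z}\min(2^{-\alpha L},\varepsilon2^{L/2})\le C\varepsilon^{2\gamma}$. The result is
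\[ \Sigma_1\le C|A|\,t^{-\gamma}\Bigl(\sum_{l\ge0}2^{-\gamma l/8}\Bigr)^{|A|-1}\le C^dt^{-\gamma}. \]
In $\Sigma_2$ use $\min(x,y)\le x^{1-\theta}y^\theta$ with $\theta=2\gamma/(1+\gamma)$. Since $\theta<2\gamma$ we have $\alpha(1-\theta)-\theta/2>0$, and so $\Sigma_2\le C^dt^{-\gamma}$. There are at most $2^d$ sets $A$, and \eqref{eq:t} completes the proof.
\end{proof}

\section{Minimax Rates for \texorpdfstring{$h$}{h}-Depth}\label{sec:depth}

We first bound $\calR_n$ for every $\kappa$, positive definite or not. The integer $m$ below is a typical number of observations per curve.

\begin{theorem}\label{thm:general}
Let $\kappa$ satisfy Definition~\ref{def:depth}. Suppose that $p_m\ge c_0$ and $\bbE N\le m/c_0$ for some $m\in\bbN$ and $c_0>0$. Put $\rho(s)=\min\{1,s^{-1/2}+(sm)^{-\gamma}\}$, with $\rho(0)=1$. Then, for all $K\ge0$,
\begin{equation}\label{eq:upper}
\calR_n\le\calE_K+\sum_{d=1}^KC^d\,\calE_{d-1}\,\rho(np_d),
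\end{equation}
and, for all $d\ge0$,
\begin{equation}\label{eq:lower}
\calR_n\ge\max\Bigl\{\frac{\calE_d}{2\sqrt{1+8np_{d+1}}},\ c\,(nm)^{-\gamma}\Bigr\}.
\end{equation}
If $p_{d+1}=0$ then $\calR_n\ge\calE_d$. The constants depend only on $\alpha,B,S,c_0$ and $\kappa$.
\end{theorem}
\begin{proof}
\emph{Upper bound.} Write $x=\norm{x}u$ with $\norm{u}=1$, and let $z=(\norm{x},0)$. The point
\[ w(X)=\bigl(\ip{u,X},\,\norm{X-\ip{u,X}u}\bigr) \]
satisfies $|w(X)|=\norm{X}\le1$ and $|z-w(X)|=\norm{x-X}$. Let $g_d$ be a best approximation of degree at most $d$ to $\kappa(|z-\cdot|)$ on the unit disc. By symmetrisation we may take $g_d$ even in $w_2$.

A univariate polynomial of degree at most $d$, with $d\ge1$, that is bounded by one on $[-1/2,1/2]$ has coefficients of absolute sum at most $C^d$. This follows from its Chebyshev expansion. Apply this in each variable to $g_d-g_{d-1}$, which is bounded by $2\calE_{d-1}$ on the disc, and substitute $w_2^2=|w|^2-w_1^2$. We obtain
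\[ g_d(w)-g_{d-1}(w)=\sum_{a+2b\le d}c_{dab}(x)\,w_1^a|w|^{2b},\qquad \sum_{a,b}|c_{dab}(x)|\le C^d\calE_{d-1}, \]
uniformly in $x$. Hence $D_\kappa(x;P)$ is within $\calE_K$ of
\begin{equation}\label{eq:expansion}
g_0+\sum_{d=1}^K\ \sum_{a+2b\le d}c_{dab}(x)\,M_{ab}(u).
\end{equation}

Here $M_{00}=1$ is known. Estimate the other moments in the $d$-th term by Theorem~\ref{thm:moments}, using the $s_d$ records with $N\ge\max(d,m)$, or by zero if $s_d=0$. Since $N$ is independent of $X$, each moment has uniform risk at most $C^d\,\bbE\rho(s_d)$. The variable $s_d$ is binomial with mean $\bar s\ge c_0np_d$. Chebyshev's inequality gives
\[ \bbE\rho(s_d)\le\rho(\bar s/2)+\min(1,4/\bar s)\le C\rho(np_d). \]
Substituting the estimators in \eqref{eq:expansion} proves \eqref{eq:upper}.

\emph{First lower bound.} The map $w\mapsto f_w$, with $f_w(t)=w_1+w_2\sqrt3(2t-1)$, embeds $\bbR^2$ isometrically in $\calX$. It satisfies $\norm{f_w}_{C^\alpha}\le4$ for $|w|\le1$. We identify $w$ with $f_w$ and use the responses
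\begin{equation}\label{eq:binary}
\bbP(Y=\pm S\mid X,T)=\tfrac12\bigl(1\pm X(T)/S\bigr).
\end{equation}
Fix $z$ for which the distance $e$ from $\kappa(|z-\cdot|)$ to the polynomials of degree at most $d$ is positive. By the Hahn--Banach and Riesz theorems there are probability measures $P_\pm$ on the disc with equal moments up to degree $d$ and
\[ D_\kappa(z;P_+)-D_\kappa(z;P_-)=2e. \]
Under \eqref{eq:binary} the likelihood of a record is a polynomial in $w$ of degree at most $N$. So the record densities $\ell_\pm$ under $P_\pm$ agree on $\{N\le d\}$.

For $0<\varepsilon\le1$ consider the two laws $\frac12(P_++P_-)\pm\frac\varepsilon2(P_+-P_-)$. Their depths at $z$ differ by $2\varepsilon e$. The squared Hellinger distance between their record laws is at most
\[ \int\frac{\varepsilon^2(\ell_+-\ell_-)^2}{\ell_++\ell_-}\le2\varepsilon^2p_{d+1}. \]
The total variation distance between the two samples is thus at most $\varepsilon\sqrt{2np_{d+1}}$. The two-point bound gives $\calR_n\ge\varepsilon e(1-\varepsilon\sqrt{2np_{d+1}})$. Choose $\varepsilon=(1+8np_{d+1})^{-1/2}$ and take the supremum over $z$. This also gives $\calR_n\ge\calE_d$ when $p_{d+1}=0$.

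\emph{Second lower bound.} By rescaling one smooth bump we obtain, for every $J\in\bbN$, disjointly supported functions $\chi_1,\dots,\chi_J$ such that
\begin{equation}\label{eq:bumps}
\norm{\chi_j}=\delta:=c_1J^{-\alpha-1/2},\qquad \norm{f_\omega}_{C^\alpha}\le1\quad\text{for } f_\omega=\sum_j\omega_j\chi_j,\ \omega\in\{\pm1\}^J.
\end{equation}
Here $c_1\in(0,1]$ depends only on $\alpha$. Take $X=f_\omega$ deterministic, standard normal errors, and $J=\lceil(4nm/c_0)^{1/(2\alpha+1)}\rceil$. Changing one sign gives Kullback--Leibler divergence $2n\delta^2\bbE N\le1/2$. By Assouad's lemma \cite[Theorem 2.12]{Tsy09}, every estimator of $\omega$ has maximal expected Hamming error at least $J/4$.

Choose $L$ with $\kappa(L)\le\kappa(0)/2$. Covering $[0,L]$ by steps of length $v$ shows that some $t\ge0$ has $\kappa(t)-\kappa(t+v)\ge cv$, for each $0<v\le2$. Suppose $\omega$ and $\omega'$ differ in $H\ge1$ places. At a suitable point on the line through $f_\omega$ and $f_{\omega'}$, their depths then differ by at least
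\[ c\norm{f_\omega-f_{\omega'}}=2c\delta\sqrt H\ge2c\delta H/\sqrt J. \]
Given $\widehat D$, estimate $\omega$ by the closest depth over these finitely many points. The triangle inequality yields $\calR_n\ge c\delta\sqrt J\ge c(nm)^{-\gamma}$.
\end{proof}

The two bounds need not match for every $\kappa$ and every design. They do match in the following cases. To describe a general $\kappa$, let
\[ \tau(\kappa)=\liminf_{d\to\infty}\frac{\log(1/\calE_d)}{d\log d}. \]

\begin{theorem}\label{thm:rates}
The minimax risk over $\calM$ satisfies the following.
\begin{enumerate}[label=(\roman*)]
\item If $N$ is Poisson with fixed mean $\lambda>0$, then for the Gauss $h$-depth
\[ \calR_n\asymp n^{-\alpha/(2\alpha+1)}. \]
\item Under the same design, every $\kappa$ has
\[ \liminf_{n\to\infty}\frac{\log(1/\calR_n)}{\log n}=\min\{\gamma,\tau(\kappa)\}. \]
\item If $N=m$ is fixed, then $\calR_n\to\calE_m$ for every $\kappa$. If also $\calE_d^{1/d}\to0$, as holds for the Gauss $h$-depth, then uniformly in $n,m\ge1$,
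\[ \calR_n\asymp n^{-1/2}+(nm)^{-\alpha/(2\alpha+1)}+\calE_m. \]
\end{enumerate}
\end{theorem}
\begin{proof}
For the Poisson law apply Theorem~\ref{thm:general} with $m=1$. We have $e^{-\lambda}\lambda^d/d!\le p_d\le\lambda^d/d!$, and $\rho(s)\le2s^{-v}$ for $0<v\le\gamma$. If $\calE_K\to0$, letting $K\to\infty$ in \eqref{eq:upper} gives
\[ \calR_n\le n^{-v}\sum_{d\ge1}C^d\,(d!)^{v}\,\calE_{d-1}. \]
In the Gauss case the series converges for $v=\gamma<1/2$ by Lemma~\ref{lem:gauss}. With \eqref{eq:lower}, this proves (i).

In general the series converges for $0<v<\min\{\gamma,\tau(\kappa)\}$. Since $\calR_n$ is bounded, the limit inferior in (ii) is at least this minimum. It is at most $\gamma$ by \eqref{eq:lower}. For $n=\lfloor1/p_{d+1}\rfloor$ we have $\log n\sim d\log d$ and $\calR_n\ge\calE_d/6$, so it is also at most $\tau(\kappa)$.

For (iii) take $c_0=1$ and $K=m$ in \eqref{eq:upper}, and use the lower bounds with $d=0$ and $d=m$.
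\end{proof}

\smallskip\noindent\textbf{The choice of $\kappa$.} By Bernstein's theorem on polynomial approximation, $\tau(\kappa)>0$ forces $t\mapsto\kappa(|t|)$ to extend to an entire function. So under Poisson sampling no polynomial rate over $\calM$ exists for the inverse multi-quadric $(1+t^2)^{-1/2}$, for $e^{-t}$, or for any compactly supported $\kappa$. The first two choices have the same $n^{-1/2}$ rate as the Gauss $h$-depth for complete curves \cite{WN21}.

\smallskip\noindent\textbf{The number of observations.} Consider the Gauss $h$-depth with $N=m$, and fix $\varepsilon>0$. The term $\calE_m$ in (iii) is negligible when $m\ge(2\gamma+\varepsilon)\log n/\log\log n$, and dominant when $m\le(2\gamma-\varepsilon)\log n/\log\log n$. The lower bounds involving $\calE_d$ use the curve-dependent errors \eqref{eq:binary}. The next example shows that the order of this threshold does not rely on them.

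\begin{example}\label{ex:parity}
Let $N\le m$ and take $J=m+1$ in \eqref{eq:bumps}. Let $P_\pm$ be the law of $f_\omega$, with $\omega$ uniform subject to $\prod_j\omega_j=\pm1$. Any $m$ signs are independent and uniform under both laws. The records therefore have the same law if there are no errors, or if the errors are additive and independent of $X$. At $x=\sum_j\chi_j/\delta$ the two Gauss $h$-depths differ by
\[ 2e^{-J(1+\delta^2)/(2h^2)}\sinh^J(\delta/h^2)\ge\bigl(cJ^{-\alpha-1/2}\bigr)^J. \]
So a polynomial rate requires $m$ of order at least $\log n/\log\log n$, even without noise. Moreover, for bounded $N$ no reconstruction method can satisfy the weak convergence hypothesis of \cite[Theorem 8]{WN21} for both $P_+$ and $P_-$.
\end{example}

\section{Kernel Mean Embeddings of Unbounded Curves}\label{sec:KME}

The class $\calM$ excludes non-degenerate Gaussian processes. We now admit them, at the cost of an arbitrarily small loss in the exponent. We also replace the supremum norm by the stronger norm $\norm{\cdot}_k$, which defines the MMD. The idea is to expand around a pilot estimate of each curve, built from a small fraction of its observations.

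\begin{theorem}\label{thm:unbounded}
Let $N$ be Poisson with mean $\lambda>0$ and let $k(x,y)=e^{-\norm{x-y}^2/(2h^2)}$. In model \eqref{eq:model} suppose that, for some $B\ge1$ and all $p\ge2$,
\[ \bbE\norm{X}_{C^\alpha}^p\le(B\sqrt p)^p,\qquad \bbE\bigl[|Y_j-X(T_j)|^p\mid X,T_j\bigr]\le(B\sqrt p)^p. \]
For every $\gamma'\in(0,\gamma)$ there is an estimator with
\[ \bbE\norm{\widehat\Phi-\Phi_kP}_k\le Cn^{-\gamma'}, \]
where $C$ depends only on $\alpha,B,h,\lambda$ and $\gamma'$. No exponent greater than $\gamma$ is attainable uniformly over these models.
\end{theorem}
\begin{proof}
The last claim follows from the second lower bound in the proof of Theorem~\ref{thm:general}, since $\norm{\cdot}_k$ dominates the supremum norm. For the upper bound, rescale the data so that $h=1$.

Let $G$ be an isonormal Gaussian process on $\calX$, independent of the data. We realise it as $G(f)=\sum_ig_i\ip{f,e_i}$, with i.i.d.\ standard normal $g_i$ and an orthonormal basis adapted to the ranges of the $\Delta_l$. Put $G_l(t)=G(\Delta_l(t,\cdot))$. Let $\calL$ be the space of square integrable complex functions of $G$, viewed as a real Hilbert space. The map $k(\cdot,x)\mapsto e^{\ii G(x)}$ extends to an isometry of $\calH_k$ into $\calL$. It sends $\Phi_kP$ to $\varphi=\int e^{\ii G(x)}dP(x)$. It suffices to estimate $\varphi$ in $\calL$ and project onto the range of this isometry.

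Write $[W]_p=(\bbE|W|^p)^{1/p}$. We shall twice use the following consequence of Markov's inequality:
\begin{equation}\label{eq:expmom}
W\ge0,\quad \bbE e^W\le e^A\quad\Longrightarrow\quad [W]_p\le A+p\qquad(p\ge1).
\end{equation}
Set
\[ \theta=2\gamma',\qquad \eta=\alpha(1-\theta)-\theta/2>0,\qquad \beta=\min\{1,1/(2\alpha)\},\qquad \delta=\frac{\beta\eta}{16r}. \]
Let $d_0$ be the least positive integer with $\delta d_0^\beta\ge1$. For $d\ge d_0$ let $J=J(d)$ be the power of two in $[\delta d^\beta,2\delta d^\beta)$. Put $q=\lfloor d^{1-\beta}\rfloor$ and $J_l=\max(J,2^l)$. Then
\begin{equation}\label{eq:J}
J\le d,\qquad d/q\le CJ,\qquad c\le\sqrt d\,J^{-\alpha}\le C\sqrt J.
\end{equation}

\emph{Step 1: the pilot of order $d$.} Divide $[0,1]$ into $J$ equal cells, and each cell into $2r$ equal pieces. Take a block of $\nu_d=rJq\le2r\delta d$ observations, and assign $q$ of their indices to each odd-numbered piece. Call the block \emph{regular} if every time falls in its assigned piece. This event has probability $(2rJ)^{-\nu_d}$ and is independent of $X$. We condition on it.

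Each cell now contains $q$ sets of $r$ well separated nodes. On that cell let $Z$ be the average of the $q$ Lagrange interpolants of the responses, and put $e=X-Z$. The Lagrange basis polynomials are uniformly bounded on the cell. Hence, on a cell $I$,
\[ \sup_I|e|\le C\norm{X}_{C^\alpha}J^{-\alpha}+\zeta_I, \]
where $\zeta_I$ is the supremum norm of the averaged interpolant of the errors.

Condition on $X$ and the times. After rescaling $I$ to $[0,1]$, each of the $r$ coefficients of this interpolant is a sum of $rq$ independent centred sub-Gaussian errors with weights at most $C/q$. So $\bbE e^{cq\zeta_I^2}\le2$, and the $\zeta_I$ are independent. By \eqref{eq:expmom} and \eqref{eq:J},
\[ \Bigl[\sum_I\zeta_I^2\Bigr]_{2d}\le C(J+d)/q\le CJ. \]
The errors contribute at most $(\sum_I\zeta_I^2)^{1/2}$ to $\norm{e}_\infty$, and at most $J^{-1/2}$ times this to $\norm{e}$. Also $\Delta_lZ=0$ when $2^l>J$. Using \eqref{eq:mra} and \eqref{eq:J} we conclude that
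\begin{equation}\label{eq:pilot}
[\norm{e}]_{4d}\le C\sqrt d\,J^{-\alpha},\qquad [\norm{e}_\infty]_{4d}\le C\sqrt J,\qquad [\norm{\Delta_le}]_{4d}\le C\sqrt d\,J_l^{-\alpha}.
\end{equation}
Since $G(f)$ is normal with variance $\norm{f}^2$, it follows that
\begin{equation}\label{eq:Ge}
[G(e)]_{4d}\le CdJ^{-\alpha},\qquad [G(\Delta_le)]_{4d}\le CdJ_l^{-\alpha}.
\end{equation}

Let $(T,Y)$ be a further observation of the same curve. Given $X,Z$ and $G$, the variable $(Y-Z(T))G_l(T)$ has mean $G(\Delta_le)$. Its second moment is at most
\[ Q_l=\int_0^1\bigl(2B^2+e(t)^2\bigr)G_l(t)^2\,dt. \]
Given $e$, this is a non-negative Gaussian quadratic form. Its trace is at most $C2^l(1+\norm{e}^2)$ by \eqref{eq:mra}, and its eigenvalues are at most $a=2B^2+\norm{e}_\infty^2$. Such a form satisfies $\bbE e^{Q_l/(4a)}\le e^{\mathrm{trace}/(2a)}$. By \eqref{eq:expmom}, its conditional $L^d$ norm is at most twice its trace plus $4da$. Now \eqref{eq:pilot} gives
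\begin{equation}\label{eq:Q}
[Q_l^{1/2}]_{2d}\le C\sqrt{dJ_l}.
\end{equation}

\emph{Step 2: telescoping.} With $Z$ the pilot of order $d$, define
\[ \varphi_d=\bbE\Bigl[e^{\ii G(Z)}\sum_{j=0}^d\frac{(\ii G(X-Z))^j}{j!}\Bigm|G\Bigr],\qquad \varphi_{d_0-1}=0. \]
Taylor's theorem and \eqref{eq:Ge} give $\norm{\varphi-\varphi_d}_\calL\le(CJ^{-\alpha})^{d+1}\to0$.

Call a record \emph{$d$-good} if it begins with a regular block of order $d$, then a regular block of order $d-1$, and then has at least $d$ more observations. The second block is omitted for $d=d_0$. This event is independent of $X$ and requires at most $(1+4r\delta)d$ observations. Its probability $\pi_d$ is known and satisfies
\begin{equation}\label{eq:pi}
\pi_d\ge C^{-d}d^{-(1+8r\delta)d}.
\end{equation}

Condition on a $d$-good record, with pilots $Z$ and $Z'$. Take the Taylor polynomial of $y\mapsto e^{\ii y}$ of degree $d$ at $G(Z)$, and subtract the one of degree $d-1$ at $G(Z')$. Write the difference as $\sum_{j\le d}c_j(y-G(Z))^j$. Taylor's remainder bound, applied to the $j$-th derivative, gives
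\begin{equation}\label{eq:cj}
|c_j|\le\frac{w^{d-j}}{j!\,(d-j)!},\qquad [w]_{2d}\le CdJ^{-\alpha},
\end{equation}
where $w=|G(Z-Z')|$. The bound on $w$ uses \eqref{eq:Ge} at orders $d$ and $d-1$. For $d=d_0$ nothing is subtracted, and \eqref{eq:cj} holds with $w=d_0$. The $c_j$ depend only on the pilots and $G$.

For $0\le j\le d$ and $\bl\in\bbN_0^j$, use $j$ of the remaining observations to form
\[ H_{d,j,\bl}=c_j\prod_{i=1}^j\bigl(Y_i-Z(T_i)\bigr)G_{l_i}(T_i). \]
Its mean in $\calL$ is $h_{d,j,\bl}=\bbE[c_j\prod_iG(\Delta_{l_i}e)\mid G]$. The series $G(e)=\sum_lG(\Delta_le)$ converges absolutely in $L^{2d}$, so $\varphi_d-\varphi_{d-1}=\sum_{j,\bl}h_{d,j,\bl}$.

Extend $\bl$ by zeros to length $d$, and note that $1/(j!(d-j)!)\le(C/d)^d$. H\"older's inequality with $d$ factors, together with \eqref{eq:J}, \eqref{eq:Ge}, \eqref{eq:Q} and \eqref{eq:cj}, gives
\begin{align*}
\norm{h_{d,j,\bl}}_\calL&\le C^db_{d,\bl},& b_{d,\bl}&=\prod_{i=1}^dJ_{l_i}^{-\alpha},\\
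\bigl(\bbE\norm{H_{d,j,\bl}}_\calL^2\bigr)^{1/2}&\le C^dv_{d,\bl},& v_{d,\bl}&=\prod_{i=1}^d(J_{l_i}/d)^{1/2}.
\end{align*}

\emph{Step 3: truncation.} Sum $H_{d,j,\bl}$ over the $d$-good records and divide by $n\pi_d$. This is unbiased for $h_{d,j,\bl}$, with root mean squared error at most $C^dv_{d,\bl}/\sqrt{n\pi_d}$. Let $\widehat\varphi$ be the sum of these estimators over all $(d,j,\bl)$ with $v_{d,\bl}/\sqrt{n\pi_d}\le b_{d,\bl}$. The sum converges absolutely in mean, because $\sum_lJ_l^{-\alpha}\to0$ as $d\to\infty$. By \eqref{eq:pi},
\begin{align*}
\bbE\norm{\widehat\varphi-\varphi}_\calL
&\le\sum_{d,j,\bl}C^d\,b_{d,\bl}^{1-\theta}\,v_{d,\bl}^\theta\,(n\pi_d)^{-\theta/2}\\
&\le n^{-\theta/2}\sum_{d\ge d_0}C^d\,d^{4r\delta d}\Bigl(\sum_{l\ge0}J_l^{-\eta}\Bigr)^d.
\end{align*}
Finally, $\sum_lJ_l^{-\eta}\le C(1+\log J)J^{-\eta}\le Cd^{-\beta\eta/2}$ and $4r\delta=\beta\eta/4$. The last series is therefore at most $\sum_dC^dd^{-\beta\eta d/4}<\infty$.
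\end{proof}

By Fernique's theorem, every Gaussian process with paths in $C^\alpha$ satisfies the assumption on $X$ for some $B$. Brownian motion is an example for every $\alpha<1/2$. The estimator makes no use of Gaussianity of $P$.

\section{MMD and Characteristic Function Based Testing with Sparse Data}\label{sec:testing}

Let $\Gamma$ be a positive trace class operator on $\calX$, let $N_\Gamma$ be the centred Gaussian measure with covariance $\Gamma$, and consider
\[ k(x,y)=e^{-\ip{\Gamma(x-y),x-y}/2}=\int e^{\ii\ip{x-y,v}}\,dN_\Gamma(v). \]
These kernels link the MMD to tests based on empirical characteristic functions \cite[Section 6]{WN21}. The map $k(\cdot,x)\mapsto e^{\ii\ip{x,\cdot}}$ extends to a real-linear isometry $\iota$ of $\calH_k$ into the complex space $L^2(N_\Gamma)$. It sends $\Phi_kP$ to the characteristic function of $P$. Its adjoint $\iota^*$ is a contraction with $\iota^*\iota=I$.

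Fix a jointly measurable version of the evaluation map $(v,t)\mapsto v(t)$. For $N$ Poisson with mean $\lambda$, associate with each record the function
\[ \psi(v)=\prod_{j=1}^N\Bigl(1+\frac{\ii\,v(T_j)\,Y_j}{\lambda}\Bigr), \]
and let $\widehat\Phi_n$ be the average of $\iota^*\psi$ over the $n$ records. Put
\[ V=\int e^{S^2\norm{v}^2/\lambda}\,dN_\Gamma(v)=
\begin{cases}\det(I-2S^2\Gamma/\lambda)^{-1/2},&\lambda>2S^2\norm{\Gamma}_{\mathrm{op}},\\ \infty,&\text{otherwise.}\end{cases} \]

\begin{theorem}\label{thm:rootn}
Let $N$ be Poisson with mean $\lambda>0$, and let $S>0$. Let $\calR_n^{(2)}$ be the minimax value of $\bbE\norm{\widehat\Phi-\Phi_kP}_k^2$ over all models \eqref{eq:model} with $\bbE[Y_j^2\mid X,T_j]\le S^2$ almost surely. No smoothness is assumed. Then
\[ V-1\le\liminf_{n\to\infty}n\calR_n^{(2)}\le\sup_nn\calR_n^{(2)}\le V. \]
In particular, $\calR_n^{(2)}=O(1/n)$ if and only if $\lambda>2S^2\norm{\Gamma}_{\mathrm{op}}$. In that case $\widehat\Phi_n$ is unbiased, its mean squared error is at most $V/n$, and $\sqrt n(\widehat\Phi_n-\Phi_kP)$ converges in law to a centred Gaussian element of $\calH_k$.
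\end{theorem}
\begin{proof}
Summing the Poisson series gives, for integrable complex $g$,
\begin{equation}\label{eq:poisson}
\bbE_X\prod_{j\le N}\bigl(1+g(T_j,Y_j)\bigr)=\exp\bigl(\lambda\,\bbE_Xg(T,Y)\bigr).
\end{equation}
Hence $\bbE_X\psi(v)=e^{\ii\ip{X,v}}$ and $\bbE_X|\psi(v)|^2\le e^{S^2\norm{v}^2/\lambda}$. If $V<\infty$, then $\iota^*\psi$ has mean $\Phi_kP$ and second moment at most $V$. The upper bound follows, and the central limit theorem in a separable Hilbert space gives the limit law.

For the lower bound use the responses \eqref{eq:binary}, and let $Q_0$ be the law of a record when $X=0$. For complex $f\in L^2([0,1])$ define
\[ L_f=\prod_{j\le N}\bigl(1+f(T_j)Y_j/S^2\bigr). \]
If $f$ is real and $|f|\le S$, this is the density with respect to $Q_0$ of a record with $X=f$. Moreover $\psi(v)=L_{\ii S^2v/\lambda}$. By \eqref{eq:poisson},
\begin{equation}\label{eq:gram}
\bbE_{Q_0}L_f\overline{L_g}=\exp\Bigl(\frac\lambda{S^2}\int f\bar g\Bigr).
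\end{equation}
So $f\mapsto L_f$ is continuous into $L^2(Q_0)$. The map $z\mapsto L_{zf}$ is pointwise a polynomial and locally bounded in $L^2(Q_0)$, hence entire.

Let $\mathcal V$ be the real span of the $L_f-1$ with $f$ real and $|f|\le S$. By the identity theorem, a function orthogonal to $\mathcal V$ is orthogonal to $L_{zf}-1$ for all complex $z$ and bounded real $f$. By continuity the same holds for all $f\in\calX$. Therefore $\psi(v)-1$ lies in the closed complex span of $\mathcal V$.

By the Gram--Schmidt process, choose $s_1,s_2,\ldots\in\mathcal V$ forming an orthonormal basis of the closure of $\mathcal V$. Each has the form $s_i=\int L_f\,d\sigma_i(f)$, with $\sigma_i$ a finitely supported signed measure of total mass zero on $\{|f|\le S\}$. By \eqref{eq:gram},
\[ \bbE_{Q_0}\bigl[s_i(\psi(v)-1)\bigr]=\int e^{\ii\ip{f,v}}d\sigma_i(f)=(\iota\Phi_k\sigma_i)(v). \]
Apply Parseval's identity for each $v$ and integrate over $v$. This gives
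\begin{equation}\label{eq:parseval}
\sum_i\norm{\Phi_k\sigma_i}_k^2=\int\bigl(e^{S^2\norm{v}^2/\lambda}-1\bigr)\,dN_\Gamma(v)=V-1.
\end{equation}

Fix $K\in\bbN$ and $\varepsilon\in(0,1)$. Let $P_*$ be uniform on the union of the supports of $\sigma_1,\dots,\sigma_K$. For $t\in\bbR^K$ near zero,
\[ P_t=(1-\varepsilon)\delta_0+\varepsilon P_*+\sum_{i\le K}t_i\sigma_i \]
is a probability measure. Its record density is $\ell_0+\sum_it_is_i$, where $\ell_0\ge1-\varepsilon$ and each $s_i/\ell_0$ is bounded. This family is thus differentiable in quadratic mean at zero. Its Fisher information $\mathcal I=(\bbE_{Q_0}[s_is_j/\ell_0])_{i,j}$ is positive definite and at most $(1-\varepsilon)^{-1}I$.

Project any estimator onto the finite-dimensional affine space containing the $\Phi_kP_t$. The local asymptotic minimax theorem \cite[Theorem 8.11]{vdV98} bounds its limiting risk below by the risk in the Gaussian limit experiment. With $W\sim N(0,\mathcal I^{-1})$, this reads
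\[ \liminf_{n\to\infty}n\calR_n^{(2)}\ge\bbE\Bigl\lVert\sum_{i\le K}W_i\Phi_k\sigma_i\Bigr\rVert_k^2\ge(1-\varepsilon)\sum_{i\le K}\norm{\Phi_k\sigma_i}_k^2. \]
Let $K\to\infty$ and $\varepsilon\to0$, and use \eqref{eq:parseval}.
\end{proof}

\begin{example}
Take two independent samples of $n$ records, from $P$ and $Q$, both satisfying the assumptions of Theorem~\ref{thm:rootn}. Their error laws may differ. Choose an injective $\Gamma$ with $\norm{\Gamma}_{\mathrm{op}}<\lambda/(2S^2)$. The kernel $k$ is then characteristic \cite{WD22}. For $a\in(0,1)$, reject $P=Q$ when
\[ \norm{\widehat\Phi_n-\widehat\Phi_n'}_k>\sqrt{2V/(na)}. \]
By Markov's inequality this test has level at most $a$ for every $n$. Its power is at least $1-a$ whenever $\norm{\Phi_kP-\Phi_kQ}_k>2\sqrt{2V/(na)}$, and tends to one for every fixed $P\ne Q$ in this class. It therefore compares the full distributions of the curves, however small $\lambda$ is.
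\end{example}

\section{Conclusion}\label{sec:conclusion}

Inference on the distribution of a random function does not require consistent reconstruction of the individual curves. For bounded H\"older curves under Poisson sampling, the Gauss $h$-depth has exactly the minimax rate of the mean function. Nearly the same rate holds in MMD for sub-Gaussian curves and errors. What matters is the tail of the number of observations per curve, weighed against how well $\kappa$ is approximated by polynomials.

Our estimators use the uniform law of the observation times. Those of Sections~\ref{sec:depth} and \ref{sec:KME} use $\alpha$, and those of Sections~\ref{sec:KME} and \ref{sec:testing} use $\lambda$. The constants may be large when $h$ or $\lambda$ is small. We have not treated adaptation, or observation times that depend on the curve. We also leave open the exact rate in the setting of Theorem~\ref{thm:unbounded}.

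\end{document}
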